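# Event-Based Versus Time-Triggered Actuation in LQG Control: The Worst-Case Gap Is Linear in the System Order

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how much can be gained by choosing actuation times online in linear quadratic Gaussian (LQG) control with zero input between actions. We consider controllable and observable plants of order $n$, with positive definite weights and noise covariances and a stationary Kalman filter. Up to arbitrarily small additive errors, every event-based policy can be replaced by a linear controller on a fixed cyclic schedule with at most twice the quadratic cost and $4n$ times the actuation rate. When each action has a price, the best time-triggered cost is at most $n+\lceil\sqrt{2n}\rceil+3$ times the optimal event-based cost. For every even $n$, this ratio can exceed any number below $n/2$, even with a single input. The same ratio is the long-horizon suboptimality factor of a recently proposed rollout algorithm. Finally, the quadratic cost of an event-based policy of rate $r$ can be matched arbitrarily closely by a cyclic policy of rate $O(nr\log^2(2/r))$. A scalar plant requires a rate of order $r\log(1/r)$.

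## I. Introduction

Control actions consume energy and communication resources, so many applications keep the input at zero most of the time. The actuation instants can be fixed in advance or chosen from the measurements. The second option is harder to design and to implement, and it is therefore important to know how much it can achieve.

Stochastic control with limited or costly actions was studied by Imer and Başar [2] and by Cogill [3]. A separate literature designs actuator schedules offline; see [4] and the survey [5]. For zero-order-hold actuation, Antunes and Heemels [6] constructed a rollout policy that outperforms periodic control. Nishida and Okano [1] developed a rollout policy for sparse actuation with noisy output feedback. They proved that it is no worse than periodic control and, under additional conditions, strictly better. These results show that an improvement exists. They do not bound the improvement available to an optimal policy, or the distance of rollout from the optimum.

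Such bounds are known for special models. For a scalar integrator, Åström and Bernhardsson [7] found that event-based impulses reduce the variance by a factor of three at equal rate. Second-order systems were treated in [8]. For integrators of dimension $n\ge2$, Thelander Andrén *et al.* [9] proved that the optimal factor lies in $[1+2/n,3)$. A constant-factor approximation for event-based sampling is given in [10], and an impossibility result for the $\ell_2$ gain in [11].

In [7]–[10], each event resets the relevant state or error to zero. Sparse actuation has no such structure. One action moves the state only within the range of the input matrix, and several actions may be useful only in combination. To our knowledge, no bound on the advantage of event-based actuation was known that covers all plants of a given order.

*Contributions.* For the model of [1], under Assumption 1 below, we prove the following.

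1. For every integer $m>n$, any policy can be emulated on a fixed cyclic schedule with factor $2m$ in rate and factor $m/(m-n)$ in quadratic cost (Theorem 1).
2. For the sparsity-regularized cost, the ratio of the time-triggered optimum to the event-based optimum is at most $n+O(\sqrt n)$. For even $n$, its supremum is at least $n/2$ (Theorems 2 and 3).
3. With a stabilizing base policy, the cost of the rollout algorithm of [1] converges to the time-triggered optimum as its horizon grows (Theorem 4). Item 2 thus gives its limiting guarantee relative to the true optimum.
4. At equal quadratic cost, an event-based policy of rate $r$ saves at most a factor $O(n\log^2(2/r))$ in rate (Theorem 5). A factor of order $\log(1/r)$ is attained (Section VI).

Items 1 and 4 allow arbitrarily small additive errors. The cyclic schedules need not be uniformly spaced, and we do not bound their cycle length.

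The proof simulates several copies of the event-based loop and takes the union of their actuation times. The noises of the copies are coupled so that a certain Gram matrix evolves as the covariance of a time-triggered loop would. Obtaining a nonadaptive solution from a simulated adaptive policy is a known idea in stochastic optimization [12]. One of our two couplings is a reflection coupling [13], used in the known way to write a Gaussian martingale as an average of two Gaussians; see, e.g., [14, Lemma 2.4]. Gaussian walks confined to state-dependent subspaces appear in discrepancy theory [15]. The determinant argument in our lower bound is modeled on data-rate theorems [16].

*Organization.* Section II states the problem, and Section III constructs the schedules. Section IV proves the bounds for the regularized problem. Section V treats a hard rate constraint, and Section VI gives an example. Section VII concludes. Two proofs are deferred to the Appendix.

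*Notation.* The Euclidean norm is $|x|$. For binary sequences, $|\sigma|$ is the number of ones, $\sigma\vee\sigma'$ is the entrywise maximum, and $\mathbf 1$ is the all-one sequence. All projections are orthogonal.

## II. Problem Formulation

The plant is
$$
x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+v_k, \tag{1}
$$
with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^{n_u}$ and $y_k\in\mathbb R^{n_y}$. The Gaussian initial state and the noises $w_k\sim\mathcal N(0,\Omega_w)$ and $v_k\sim\mathcal N(0,\Omega_v)$ are mutually independent.

A *policy* $\mu$ chooses $u_k$ and $\delta_k\in\{0,1\}$ as measurable functions of $y_0,\dots,y_k$, subject to $u_k=0$ whenever $\delta_k=0$. With $c(x,u)=x^\top Qx+u^\top Ru$ and a price $\theta>0$, define
$$
\begin{aligned}
J_c(\mu)&=\limsup_{N\to\infty}\frac1N\,\mathbb E\sum_{k<N}c(x_k,u_k),\qquad
J_r(\mu)=\limsup_{N\to\infty}\frac1N\,\mathbb E\sum_{k<N}\delta_k,\\
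J(\mu)&=\limsup_{N\to\infty}\frac1N\,\mathbb E\sum_{k<N}\big(c(x_k,u_k)+\theta\delta_k\big).
\end{aligned}
$$
The following conditions, which are also imposed in [1], hold throughout.

**Assumption 1.** The pair $(A,B)$ is controllable, $(A,C)$ is observable, and $Q,R,\Omega_w,\Omega_v\succ0$. The covariance of $x_0$ is the stationary a priori error covariance $\tilde\Sigma$ of the Kalman filter.

A policy is *time-triggered* if the sequence $\{\delta_k\}$ is deterministic. It is *cyclic* if, in addition, this sequence is periodic and $u_k$ is linear in the Kalman estimates $\hat x_0,\dots,\hat x_k$. Our aim is to compare
$$
J^{\rm ev}=\inf_{\mu}J(\mu)\qquad\text{and}\qquad J^{\rm tt}=\inf_{\mu\text{ time-triggered}}J(\mu).
$$

We use the standard innovations representation [17]. Under every policy,
$$
\hat x_{k+1}=A\hat x_k+Bu_k+D\xi_k,\qquad W:=DD^\top=\tilde\Sigma-\Sigma. \tag{2}
$$
Here $\Sigma$ is the a posteriori error covariance. The normalized innovations $\xi_k\sim\mathcal N(0,I_{n_y})$ are i.i.d. and independent of $y_0$. The data $(y_0,\dots,y_k)$ and $(y_0,\xi_0,\dots,\xi_{k-1})$ determine each other, so a policy can be run on any innovation sequence with this law.

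Replacing $x_k$ by $\hat x_k$ lowers $J_c$ and $J$ by the constant $\operatorname{tr}(Q\Sigma)$. We write $\hat J_c$, $\hat J$ and $\hat J^{\rm tt}$ for the costs with this constant removed.

## III. Coupling Approach to Schedule Design

### A. Fixed Schedules Over a Finite Horizon

By controllability, there is an input sequence, linear in $x$, that steers the noise-free system from $x$ to zero in $n$ steps. Fix one and write its total cost as $x^\top Sx$.

For a horizon $N\ge n$ and a *schedule* $\sigma\in\{0,1\}^N$, set $P_N^\sigma=S$ and
$$
\begin{aligned}
K_k^\sigma&=-\sigma_k(R+B^\top P_{k+1}^\sigma B)^{-1}B^\top P_{k+1}^\sigma A,\\
P_k^\sigma&=Q+A^\top P_{k+1}^\sigma(A+BK_k^\sigma),\qquad
F(\sigma)=\sum_{k=0}^{N-1}\operatorname{tr}(P_{k+1}^\sigma W).
\end{aligned} \tag{3}
$$
The form $x^\top P_k^\sigma x$ is the minimal noise-free cost-to-go under $\sigma$. Hence $0\preceq P_k^{\sigma\vee\sigma'}\preceq P_k^\sigma$. Moreover,
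$$
c(x,u)+(Ax+Bu)^\top P_{k+1}^\sigma(Ax+Bu)\ge x^\top P_k^\sigma x \tag{4}
$$
whenever $\sigma_k=1$ or $u=0$, with equality for $u=K_k^\sigma x$.

A *trajectory of width $m$* is a sequence $X=(X_0,U_0,\dots,U_{N-1},X_N)$ with $X_k\in\mathbb R^{n\times m}$ and $U_k\in\mathbb R^{n_u\times m}$. Define
$$
\langle X,X'\rangle=\sum_{k<N}\operatorname{tr}\big(X_k^\top QX_k'+U_k^\top RU_k'\big)+\operatorname{tr}\big(X_N^\top SX_N'\big),\qquad \|X\|^2=\langle X,X\rangle.
$$
We say that $X$ is *supported on $\sigma$* if $U_k=0$ whenever $\sigma_k=0$. It is *$\sigma$-optimal* if $X_0=0$ and $U_k=K_k^\sigma X_k$ for all $k$.

Put $Y_k=AX_k+BU_k$. Summing (4) over columns and times shows that every $X$ supported on $\sigma$ satisfies
$$
\|X\|^2\ge\sum_{k<N}\operatorname{tr}\Big(P_{k+1}^\sigma\big(X_{k+1}X_{k+1}^\top-Y_kY_k^\top\big)\Big), \tag{5}
$$
with equality if $X$ is $\sigma$-optimal.

For a policy $\mu$ with $J_c(\mu)<\infty$, let $\hat x$ be its trajectory (2), of width one, and set
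$$
V_N=\mathbb E\|\hat x\|^2,\qquad r_N=\frac1N\,\mathbb E\sum_{k<N}\delta_k.
$$
Since $Q\succ0$, the quantity $\mathbb E|\hat x_N|^2$ is bounded along some infinite sequence of horizons, which we call *good horizons*. The terminal cost is negligible along this sequence, so there
$$
\limsup \frac{V_N}N\le\hat J_c(\mu),\qquad
\limsup r_N\le J_r(\mu),\qquad
\limsup\Big(\frac{V_N}N+\theta r_N\Big)\le\hat J(\mu). \tag{6}
$$
If $\hat x$ is supported on a deterministic schedule $\sigma$, taking expectations in (5) gives
$$
V_N\ge F(\sigma). \tag{7}
$$
Conversely, finite schedules yield cyclic policies.

**Lemma 1.** Let $\sigma$ be a random element of $\{0,1\}^N$. For every $\varepsilon>0$ there is a cyclic policy with
$$
\hat J_c\le\frac{\mathbb EF(\sigma)}N+\varepsilon,\qquad
J_r\le\frac{\mathbb E|\sigma|+n}N+\varepsilon,\qquad
\sup_k\mathbb E|x_k|^2<\infty.
$$

*Proof.* See Appendix A. ∎

### B. Orthogonally Driven Trajectories

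Inequality (7) fails for an event-based schedule. The matrix $P_{k+1}^\sigma$ then depends on $\xi_k$ through the later triggering decisions, so the cross term between $Y_k$ and $D\xi_k$ in (5) need not have zero mean. We now describe trajectories for which the cross terms vanish on every sample path.

Divide each time step into $L$ substeps, and order the pairs $(k,j)$, $0\le k<N$, $0\le j<L$, lexicographically. Let $G_{k,j}$ be an $n_y\times m$ matrix of i.i.d. $\mathcal N(0,1/L)$ entries, independent of the past. Let $H_{k,j}$ be an $m\times m$ projection determined by the past. A trajectory $X$ is *driven by $H$* if
$$
X_{k,0}=AX_k+BU_k,\qquad X_{k,j+1}=X_{k,j}+DG_{k,j}H_{k,j},\qquad X_{k+1}=X_{k,L}.
$$
It is *orthogonally driven by $H$* if, in addition, $X_{k,j}H_{k,j}=0$ for all $(k,j)$. Write $s_k=L^{-1}\sum_j\operatorname{rank}H_{k,j}$.

**Lemma 2.** There is a random variable $\eta\ge0$ with $\mathbb E\eta=O(L^{-1/2})$, uniformly in $H$ for a fixed plant and fixed $N$ and $m$, such that the following holds on every sample path. For every schedule $\sigma$ and every $X$ that is supported on $\sigma$ and orthogonally driven by $H$,
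$$
\|X\|^2\ge\sum_{k<N}s_k\operatorname{tr}(P_{k+1}^\sigma W)-\eta.
$$
If $X$ is also $\sigma$-optimal, then $\|X\|^2\le\sum_{k<N}s_k\operatorname{tr}(P_{k+1}^\sigma W)+\eta$.

*Proof.* Since $X_{k,j}H_{k,j}=0$,
$$
X_{k,j+1}X_{k,j+1}^\top=X_{k,j}X_{k,j}^\top+DG_{k,j}H_{k,j}G_{k,j}^\top D^\top.
$$
Thus $X_{k+1}X_{k+1}^\top-Y_kY_k^\top=s_kW+D\Delta_kD^\top$, where
$$
\Delta_k=\sum_{j<L}\Big(G_{k,j}H_{k,j}G_{k,j}^\top-\frac{\operatorname{rank}H_{k,j}}{L}\,I\Big).
$$
Each entry of each summand has conditional mean zero and conditional variance at most $2m/L^2$. Each entry of $\Delta_k$ therefore has second moment at most $2m/L$. Set
$$
\eta=\max_{\sigma\in\{0,1\}^N}\Big|\sum_{k<N}\operatorname{tr}\big(P_{k+1}^\sigma D\Delta_kD^\top\big)\Big|.
$$
The finitely many matrices $P_k^\sigma$ do not depend on $L$, so $\mathbb E\eta=O(L^{-1/2})$. Both inequalities follow from (5). ∎

Because Lemma 2 holds for all schedules simultaneously, it applies to a schedule that depends on the noise in any way.

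### C. Construction of the Schedule

A policy must be run on standard Gaussian innovations, and the columns of $GH$ do not have the required variance. The next lemma resolves this. Define
$$
M_n=n+\lceil\sqrt{2n}\rceil+3.
$$

**Lemma 3.** Consider either of the following cases.

- (a) $m$ is arbitrary, $M=2m$, $\gamma=1/2$, and $H$ ranges over all projections on $\mathbb R^m$.
- (b) $m=n+1$, $M=M_n$, $\gamma=1$, and $H$ ranges over the rank-one projections on $\mathbb R^m$.

There is a fixed $O\in\mathbb R^{M\times m}$ with $O^\top O=\gamma I$ that has the following property. Given $H$ and an $n_y\times m$ matrix $G$ of i.i.d. $\mathcal N(0,1/L)$ entries, one can construct an $n_y\times M$ matrix $\tilde G$, measurably and with independent extra randomness, such that $\tilde GO=GH$ and each column of $\tilde G$ has law $\mathcal N(0,I/L)$.

*Proof.* In case (a), take $O=\frac12[\,I\ \ I\,]^\top$ and $\tilde G=[\,G\ \ \ G(2H-I)\,]$. Then $\tilde GO=GH$. The matrix $2H-I$ is orthogonal, so both halves of $\tilde G$ have the law of $G$.

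In case (b), let $q=\lceil\sqrt{2n}\rceil+3$. Since $q(q-3)\ge2n$, there is a connected simple graph with $q$ vertices and $M=n+q$ edges. Let $\Lambda\in\mathbb R^{q\times M}$ be its oriented incidence matrix. Its kernel has dimension $M-q+1=n+1$. Let the columns of $O$ be an orthonormal basis of this kernel.

The diagonal entries $g_1,\dots,g_M$ of $OHO^\top$ are nonnegative and sum to one. Define a symmetric $q\times q$ matrix $\Theta$ by $\Theta_{ii}=1/2$, by $\Theta_{ii'}=g_l/2$ if edge $l$ joins $i$ and $i'$, and by zero elsewhere. It is diagonally dominant, hence positive semidefinite. With an independent $n_y\times q$ matrix $G'$ of i.i.d. $\mathcal N(0,1/L)$ entries, put
$$
\tilde G=GHO^\top+G'\Theta^{1/2}\Lambda.
$$
Then $\tilde GO=GH$, because $\Lambda O=0$. The rows of $\tilde G$ are independent centered Gaussian vectors. If edge $l$ joins $i$ and $i'$, each entry in column $l$ has variance
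$$
(g_l+\Theta_{ii}+\Theta_{i'i'}-2\Theta_{ii'})/L=1/L. \qquad ∎
$$

Fix a policy $\mu$ and one of the two cases, with $m>n$. The following offline procedure generates $M$ coupled copies $\hat x^{(1)},\dots,\hat x^{(M)}$ of the closed loop. We write
$$
X=[\,\hat x^{(1)}\ \cdots\ \hat x^{(M)}\,]\,O,
$$
where $O$ multiplies both the states and the inputs.

*Algorithm 1:*

1. Draw an independent initial measurement for each copy.
2. At time $k$, evaluate $\mu$ in every copy. Set $\sigma_k=1$ if and only if at least one copy acts.
3. For $j=0,\dots,L-1$, choose a projection $H_{k,j}$ of rank $m-n$ with $X_{k,j}H_{k,j}=0$. Draw $G_{k,j}$ and form $\tilde G_{k,j}$ as in Lemma 3.
4. Use column $l$ of $\sum_j\tilde G_{k,j}$ as the innovation $\xi_k$ of copy $l$. Repeat from step 2 until the horizon is reached.

The projection in step 3 exists because $X_{k,j}$ has only $n$ rows. The Gram–Schmidt procedure gives a measurable choice.

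**Proposition 1.** Let $V_N<\infty$ and $m>n$. In either case of Lemma 3, there is a random schedule $\sigma$ with
$$
\mathbb E|\sigma|\le MNr_N,\qquad \mathbb EF(\sigma)\le\frac{\gamma M}{m-n}\,V_N.
$$

*Proof.* Conditionally on the past, each column of $\tilde G_{k,j}$ has law $\mathcal N(0,I/L)$. The innovations of any one copy are therefore i.i.d. standard Gaussian and independent of its initial measurement. Each copy thus has exactly the law of the closed loop under $\mu$. This gives $\mathbb E|\sigma|\le MNr_N$. Since $OO^\top\preceq\gamma I$, it also gives $\mathbb E\|X\|^2\le\gamma MV_N$.

The trajectory $X$ is supported on $\sigma$. It is orthogonally driven by $H$, with $s_k=m-n$. By Lemma 2,
$$
(m-n)\,\mathbb EF(\sigma)\le\gamma MV_N+O(L^{-1/2}).
$$
The set of probability laws on $\{0,1\}^N$ is compact. Any limit point of the law of $\sigma$ as $L\to\infty$ has the required properties. ∎

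## IV. Performance Analysis

### A. Upper Bounds on the Advantage of Event-Based Control

**Theorem 1.** Suppose that Assumption 1 holds, and let $\mu$ be any policy with $J_c(\mu)<\infty$. For every integer $m>n$ and every $\varepsilon>0$, there is a mean-square stabilizing cyclic policy $\mu'$ with
$$
J_r(\mu')\le2m\,J_r(\mu)+\varepsilon,\qquad J_c(\mu')\le\frac m{m-n}\,J_c(\mu)+\varepsilon.
$$

*Proof.* Apply case (a) of Proposition 1 at a sufficiently large good horizon, and then apply Lemma 1. By (6), both inequalities hold with $\hat J_c$ in place of $J_c$. Adding $\operatorname{tr}(Q\Sigma)$ preserves the cost inequality because $m/(m-n)\ge1$. ∎

The choice $m=2n$ gives twice the cost at $4n$ times the rate. The factors do not depend on the eigenvalues, time scales or conditioning of the plant.

**Theorem 2.** Under Assumption 1, for every $\theta>0$,
$$
J^{\rm ev}\le J^{\rm tt}\le\big(n+\lceil\sqrt{2n}\rceil+3\big)\,J^{\rm ev}.
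$$

*Proof.* The first inequality is immediate. For the second, let $J(\mu)<\infty$. Case (b) of Proposition 1 and Lemma 1 give, for every $N\ge n$,
$$
\hat J^{\rm tt}\le M_n\Big(\frac{V_N}N+\theta r_N\Big)+\frac{n\theta}N.
$$
Letting $N\to\infty$ along good horizons gives $\hat J^{\rm tt}\le M_n\hat J(\mu)$. Add $\operatorname{tr}(Q\Sigma)$ and take the infimum over $\mu$. ∎

### B. Tightness of the Dependence on the Order

For the integrators of [7] and [9], the advantage is bounded independently of the dimension. For sparse actuation it is not. In the plant below, the time of an impulse selects its phase relative to every oscillator at once. Two well-timed impulses can then do the work of $n$ impulses at fixed times.

**Theorem 3.** Let $n$ be even, $\varepsilon>0$ and $\beta\ge1$. There exist a single-input plant of order $n$ satisfying Assumption 1, a price $\theta>0$, and a policy $\mu$ of finite cost and positive rate such that:

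1. $J^{\rm tt}\ge(n/2-\varepsilon)\,J^{\rm ev}$.
2. Every time-triggered policy $\mu'$ with $J_c(\mu')\le\beta J_c(\mu)$ has $J_r(\mu')\ge(n/2-\varepsilon)\,J_r(\mu)$.

*Proof.* Let $d=n/2$ and identify $\mathbb R^n$ with $\mathbb C^d$. The construction depends on an integer $\ell$, and $o(1)$ refers to $\ell\to\infty$ with $n$ fixed.

*The plant.* Choose $\phi_1,\dots,\phi_d$ so that $2\pi,\phi_1,\dots,\phi_d$ are linearly independent over the rationals. By Kronecker's theorem [18, Th. 442], the vectors
$$
e_t=(e^{-\mathrm it\phi_1},\dots,e^{-\mathrm it\phi_d}),\qquad t\ge1,
$$
are dense in the torus of vectors whose entries have modulus one. By compactness, there is $T$ such that every point of the torus lies within distance $2^{-\ell-1}$ of one of $e_1,\dots,e_T$. Put
$$
\alpha=2^{1/T},\qquad A=\alpha\operatorname{diag}(e^{\mathrm i\phi_1},\dots,e^{\mathrm i\phi_d}),\qquad B=(1,\dots,1)^\top\in\mathbb C^d.
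$$
The input is a real scalar, $R=1$, and $C=Q=\Omega_w=\Omega_v=I_n$. The real system has the distinct eigenvalues $\alpha e^{\pm\mathrm i\phi_j}$, and $B$ excites each of them, so it is controllable.

The stationary filter has $\tilde\Sigma=\chi I$, where $\chi=1+\alpha^2\chi/(1+\chi)\ge1$. Hence $\Sigma\preceq I$, and $W=\omega I$ with $\omega=\chi^2/(1+\chi)\ge1/2$. Set $\tau=\omega/(\alpha^2-1)\ge1/6$.

*The event-based policy.* Divide time into blocks of length $\ell T$. Let $\zeta$ be the estimate at the start $k_0$ of a block, and put $\rho=\frac12\max_j|\zeta_j|$. A complex number of modulus at most $2\rho$ is a sum of two numbers of modulus $\rho$. Hence there are $t,t'\in\{1,\dots,T\}$ with
$$
|\zeta-\rho e_t-\rho e_{t'}|\le2\rho\,2^{-\ell-1}\le2^{-\ell-1}|\zeta|.
$$
Choose the first such pair. Apply the input $-\rho\alpha^t$ at time $k_0+t-1$ and $-\rho\alpha^{t'}$ at time $k_0+t'-1$, adding them if $t=t'$. These inputs have magnitude at most $2|\zeta|$.

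For $T\le k\le\ell T$, the noise-free part of $\hat x_{k_0+k}$ is $A^k(\zeta-\rho e_t-\rho e_{t'})$, whose norm is at most $|\zeta|/2$. For $k<T$, the noise-free part has norm at most $2(1+\sqrt d)|\zeta|$. The noise accumulated within the block is centered and independent of $\zeta$. Its mean square is $n\tau(\alpha^{2k}-1)\le n\tau4^\ell$.

The estimates $\zeta$ and $\zeta^+$ at consecutive block starts therefore satisfy
$$
\mathbb E|\zeta^+|^2\le\tfrac14\mathbb E|\zeta|^2+n\tau4^\ell.
$$
It follows that, for a constant $c_n$ depending only on $n$,
$$
J_c(\mu)\le c_n\tau4^\ell,\qquad 0<J_r(\mu)\le\frac2{\ell T}. \tag{8}
$$

*Time-triggered policies.* We claim that every time-triggered policy $\mu'$ satisfies
$$
J_c(\mu')\le\ell^2\tau4^\ell\quad\Longrightarrow\quad J_r(\mu')\ge\frac{n-o(1)}{\ell T}. \tag{9}
$$
Assume the cost bound. In real coordinates, let $\Xi_k=I+\tau^{-1}\mathbb E[\hat x_k\hat x_k^\top]$. Since $AA^\top=\alpha^2I$ and $\omega=(\alpha^2-1)\tau$, a step without input gives $\Xi_{k+1}=A\Xi_kA^\top$.

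Let $j_k$ be the number of actions at times $k,\dots,k+T-1$. Their contribution to $\hat x_{k+T}$ lies in a deterministic subspace of dimension $i\le\min\{j_k,n\}$. On its orthogonal complement, $\Xi_{k+T}$ and $\Psi=A^T\Xi_k(A^T)^\top$ define the same quadratic form. In a suitable orthonormal basis, the two matrices thus share their leading block of size $n-i$.

The Schur complement of this block in $\Xi_{k+T}$ is at least $I$, because $\Xi_{k+T}\succeq I$. Its Schur complement in $\Psi$ is at most $4(\operatorname{tr}\Xi_k)I$. Since $\det\Psi=4^n\det\Xi_k$,
$$
\ln\det\Xi_{k+T}-\ln\det\Xi_k\ge n\ln4-i\ln(4\operatorname{tr}\Xi_k).
$$
Using $\ln y\le\ln\Upsilon+y/\Upsilon$ with $\Upsilon=\ell^34^\ell$, we obtain
$$
\ln\det\Xi_{k+T}-\ln\det\Xi_k\ge n\ln4-j_k\ln\Upsilon-\frac{4n}{\Upsilon}\operatorname{tr}\Xi_k.
$$
Average this over $k<N$. The cost is finite, so $\operatorname{tr}\Xi_k=O(k)$ for this fixed policy. The left side telescopes, and its average tends to zero as $N\to\infty$. Each action is counted in at most $T$ of the numbers $j_k$. Therefore
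$$
T\,J_r(\mu')\ln\Upsilon\ge n\ln4-\frac{4n}{\Upsilon}\big(n+\ell^24^\ell\big)=n\ln4-o(1).
$$
Since $\ln\Upsilon=\ell\ln4+3\ln\ell$, this proves (9).

*Comparison.* Item 2 follows from (8) and (9) for large $\ell$, since eventually $\ell^2\ge\beta c_n$.

For item 1, take $\theta=\ell^2T\tau4^\ell$. By (8), $J^{\rm ev}\le(2+o(1))\,\ell\tau4^\ell$. By (9), every time-triggered policy has either $J_c>\ell^2\tau4^\ell$ or $\theta J_r\ge(n-o(1))\,\ell\tau4^\ell$. Since $J\ge\max\{J_c,\theta J_r\}$, we obtain $J^{\rm tt}\ge(n-o(1))\,\ell\tau4^\ell$. ∎

### C. Consequence for Rollout Control

The rollout algorithm of [1] uses a base period $p$ and a lookahead horizon $h$ that is a multiple of $p$. Let $x^\top\tilde P_px$ be the noise-free infinite-horizon quadratic cost of the optimal controller that acts every $p$ steps. At each multiple of $h$, the algorithm selects a schedule in $\{0,1\}^h$ together with its optimal feedback gains. The selection minimizes the conditional expected regularized cost of the next $h$ steps, with terminal weight $\tilde P_p$, and is applied for all $h$ steps. Denote this policy by $\mu^{{\rm ro},h}$.

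**Theorem 4.** Suppose that Assumption 1 holds and that the optimal controller of period $p$ exists and is stabilizing. As $h\to\infty$ through the multiples of $p$,
$$
J(\mu^{{\rm ro},h})\to J^{\rm tt}.
$$
Consequently, $\lim_h J(\mu^{{\rm ro},h})/J^{\rm ev}\le M_n$. For even $n$, this limit can exceed any number below $n/2$.

*Proof.* See Appendix B. ∎

A long horizon thus provides a guarantee against all event-based policies. It need not lead to optimality, because the schedule is revised less often as $h$ grows.

## V. Performance Limits Under a Hard Rate Constraint

Theorem 1 allows the quadratic cost to increase by a constant factor. We now remove this factor and bound the number of actions that events can save at equal performance.

**Theorem 5.** Suppose that Assumption 1 holds. Let $r\in(0,1]$ and put
$$
\nu=\lceil\log_2(1/r)\rceil,\qquad \kappa=80\,n(\nu+1)^2.
$$
For every policy $\mu$ with $J_c(\mu)<\infty$ and $J_r(\mu)\le r$, and every $\varepsilon>0$, there is a cyclic policy $\mu'$ with
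$$
J_c(\mu')\le J_c(\mu)+\varepsilon,\qquad J_r(\mu')\le\kappa r+\varepsilon.
$$

We compare $\mu$ with an optimal fixed schedule. Fix $N$ and $\lambda>0$. Let $\sigma^*$ minimize $F(\sigma)+\lambda|\sigma|$, and write $F^*=F(\sigma^*)$. Optimality implies
$$
F^*-F(\sigma^*\vee\sigma)\le\lambda|\sigma|\qquad\text{for all }\sigma. \tag{10}
$$
Let $x^*$ be the $\sigma^*$-optimal trajectory of (2) with the same innovations as $\hat x$. The difference $z=\hat x-x^*$ obeys the noise-free dynamics and is supported on $\sigma^*\vee\delta$. Define
$$
a=\mathbb E\langle x^*,z\rangle,\qquad b=\mathbb E\|z\|^2,\qquad \bar r=\max\{r,r_N\}.
$$
Then
$$
V_N=F^*+2a+b. \tag{11}
$$
We will show that $a$ is small because $\mu$ acts rarely, and that $b$ is large if $\sigma^*$ acts much more often than $\mu$. Both estimates use the next lemma.

**Lemma 4.** Let $X^*$ be $\sigma^*$-optimal and driven by projections $H$ of rank at most $s$. Let $Z$ be a noise-free trajectory supported on $\sigma^*\vee\sigma$, where $\sigma$ is a random schedule and $\mathbb E\|Z\|^2<\infty$. Suppose that
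$$
X^*_{k,j}H_{k,j}=Z_{k+1}H_{k,j}=0\qquad\text{for all }(k,j).
$$
Then, with $\eta$ as in Lemma 2,
$$
\big(\mathbb E\langle X^*,Z\rangle\big)^2\le\big(s\lambda\,\mathbb E|\sigma|+2\,\mathbb E\eta\big)\,\mathbb E\|Z\|^2.
$$

*Proof.* For every real $t$, the trajectory $X^*+tZ$ is orthogonally driven by $H$ and supported on $\sigma^*\vee\sigma$. The two parts of Lemma 2 give
$$
\|X^*\|^2-\|X^*+tZ\|^2\le\sum_{k<N}s_k\operatorname{tr}\Big(\big(P_{k+1}^{\sigma^*}-P_{k+1}^{\sigma^*\vee\sigma}\big)W\Big)+2\eta.
$$
Each trace is nonnegative and $s_k\le s$. By (10), the right side is at most $s\lambda|\sigma|+2\eta$. Take expectations and maximize over $t$. ∎

**Lemma 5.** It holds that $a^2\le4n(\nu+1)^2\lambda N\bar r\,b$.

*Proof.* Run $M=2^\nu$ independent copies of $(x^*,z)$. Copy $l$ uses column $l$ of $\sum_jG_{k,j}$ as its innovation, where $G_{k,j}$ now has $M$ columns. Collect the copies into trajectories $X^*$ and $Z$ of width $M$. Since $Z$ is noise-free, $Z_{k+1}$ is known before substep $(k,0)$.

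Arrange the indices $1,\dots,M$ as the leaves of a complete binary tree, and identify each node with the set $\mathcal B$ of leaves below it. For every internal node we construct a $\sigma^*$-optimal trajectory $X^{\mathcal B}$ of width $M$. At each substep, define subspaces of $\mathbb R^M$ from the leaves upward:

- For a leaf, $\mathcal R_{\mathcal B}$ is the corresponding coordinate axis.
- For a node $\mathcal B$ with children $\mathcal B'$ and $\mathcal B''$, put
$$
\mathcal S_{\mathcal B}=(\mathcal R_{\mathcal B'}\oplus\mathcal R_{\mathcal B''})\cap\ker X^{\mathcal B}_{k,j}\cap\ker Z_{k+1}.
$$
Let $\mathcal R_{\mathcal B}$ be the orthogonal complement of $\mathcal S_{\mathcal B}$ in $\mathcal R_{\mathcal B'}\oplus\mathcal R_{\mathcal B''}$.

Drive $X^{\mathcal B}$ by the projections onto $\mathcal S_{\mathcal B}$. Let $X^\circ$ be the $\sigma^*$-optimal trajectory driven by the projections onto $\mathcal R_{\rm root}$. These projections sum to the identity at every substep, so by linearity
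$$
X^*=X^\circ+\sum_{\mathcal B}X^{\mathcal B}. \tag{12}
$$
The two kernels impose at most $2n$ linear conditions. Hence $\dim\mathcal R_{\mathcal B}\le2n$ and $\dim\mathcal S_{\mathcal B}\le4n$.

The columns of $X^{\mathcal B}$ outside $\mathcal B$ are zero. Apply Lemma 4 to $X^{\mathcal B}$ and to $Z$ with its columns outside $\mathcal B$ set to zero. Take $\sigma$ to be the union of the schedules of $\mu$ in the copies belonging to $\mathcal B$. Then $\mathbb E|\sigma|\le|\mathcal B|N\bar r$, and the truncated $Z$ has mean square norm $|\mathcal B|b$. As $L\to\infty$,
$$
\big|\mathbb E\langle X^{\mathcal B},Z\rangle\big|\le|\mathcal B|\sqrt{4n\lambda N\bar r\,b}+o(1). \tag{13}
$$

The trajectory $X^\circ$ need not be orthogonally driven, but it can be handled with deterministic schedules. For real $t$, the trajectory $X^\circ+tZ$ is adapted and square integrable. The expectation of its Gram increment in (5) is therefore $(\mathbb Es_k)W$, where now $s_k\le2n$.

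Take expectations in (5), using $\mathbf 1$ for $X^\circ+tZ$ and using $\sigma^*$, with equality, for $X^\circ$. By monotonicity of the Riccati matrices and (10),
$$
\mathbb E\|X^\circ\|^2-\mathbb E\|X^\circ+tZ\|^2\le2n\big(F^*-F(\mathbf 1)\big)\le2n\lambda N.
$$
Maximizing over $t$ and using $M\bar r\ge1$ gives
$$
\big|\mathbb E\langle X^\circ,Z\rangle\big|\le\sqrt{2n\lambda NMb}\le M\sqrt{4n\lambda N\bar r\,b}. \tag{14}
$$
There are $\nu$ levels of internal nodes, and the sizes $|\mathcal B|$ on each level sum to $M$. Since $\mathbb E\langle X^*,Z\rangle=Ma$, relations (12)–(14) yield
$$
|a|\le(\nu+1)\sqrt{4n\lambda N\bar r\,b}+o(1).
$$
Neither $a$ nor $b$ depends on $L$, so the claim follows. ∎

**Lemma 6.** It holds that $\lambda|\sigma^*|\le16n\lambda N\bar r+4b$.

*Proof.* Run Algorithm 1 in case (a) with $m=4n$, letting each of the $8n$ copies also carry its own $x^*$ and $z$. Multiplication by $O$ gives $X=X^*+Z$, where $X^*$ is $\sigma^*$-optimal and $Z$ is noise-free. In step 3, choose $H_{k,j}$ instead to have rank $2n$ and to satisfy
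$$
X^*_{k,j}H_{k,j}=Z_{k+1}H_{k,j}=0.
$$
Each copy still has the correct law. Hence $\mathbb E|\sigma|\le8nN\bar r$ and $\mathbb E\|Z\|^2\le4nb$.

The trajectory $X$ is orthogonally driven. It is supported on $\sigma$ alone, because its inputs are combinations of inputs of $\mu$. By Lemmas 2 and 4 and the inequality $2\sqrt{uv}\le u+v$, as $L\to\infty$,
$$
\begin{aligned}
2n\,\mathbb EF(\sigma)
&\le\mathbb E\|X^*\|^2+2\,\mathbb E\langle X^*,Z\rangle+\mathbb E\|Z\|^2+o(1)\\
&\le2nF^*+2n\lambda\,\mathbb E|\sigma|+8nb+o(1).
\end{aligned}
$$
Optimality of $\sigma^*$ gives $F^*+\lambda|\sigma^*|\le\mathbb EF(\sigma)+\lambda\mathbb E|\sigma|$. Together, these inequalities imply
$$
\lambda|\sigma^*|\le2\lambda\,\mathbb E|\sigma|+4b+o(1).
$$
Insert the bound on $\mathbb E|\sigma|$ and let $L\to\infty$. ∎

*Proof of Theorem 5.* By Lemma 5, $2|a|\le b/2+8n(\nu+1)^2\lambda N\bar r$. Substituting this and Lemma 6 into (11) gives
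$$
\begin{aligned}
V_N&\ge F(\sigma^*)+\frac\lambda8\Big(|\sigma^*|-\big(16n+64n(\nu+1)^2\big)N\bar r\Big)\\
&\ge F(\sigma^*)+\frac\lambda8\big(|\sigma^*|-\kappa N\bar r\big).
\end{aligned} \tag{15}
$$
This holds for every $\lambda>0$ and every corresponding minimizer $\sigma^*$.

Now minimize $\mathbb EF(\sigma)$ over the laws on $\{0,1\}^N$ with $\mathbb E|\sigma|\le\kappa N\bar r$. This is a feasible finite linear program. Let $\lambda\ge0$ be an optimal multiplier for the constraint.

If $\lambda=0$, the optimal value is $\min_\sigma F(\sigma)=F(\mathbf 1)$, which is at most $V_N$ by (7). If $\lambda>0$, an optimal law is concentrated on minimizers of $F(\sigma)+\lambda|\sigma|$ and satisfies $\mathbb E|\sigma|=\kappa N\bar r$. Averaging (15) over this law again gives $\mathbb EF(\sigma)\le V_N$.

Finally, $\bar r\to r$ as $N\to\infty$. Apply Lemma 1 at a sufficiently large good horizon and use (6). ∎

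## VI. Illustrative Example

The following example shows that the factor $\kappa$ in Theorem 5 must grow as $r\to0$. In particular, the cost factor in Theorem 1 cannot be replaced by one while the rate factor remains independent of $r$.

Let $n=1$, $A=1/\sqrt2$, and $B=C=Q=R=\Omega_w=\Omega_v=1$. Choose $t$ so that $\mathbb P(|\xi_0|>t)=r$. Then $t^2=(2+o(1))\ln(1/r)$ as $r\to0$.

Consider the policy that acts at time $k\ge1$ exactly when $|\xi_{k-1}|>t$, with $u_k=-\frac{\sqrt2}3D\xi_{k-1}$. Its rate is $r$. The responses to different innovations are independent and centered, so their expected costs add. The response to $x=D\xi_{k-1}$ with a single input $u$ has total cost
$$
x^2+u^2+2\big(x/\sqrt2+u\big)^2.
$$
This equals $2x^2$ without the action and $\frac43x^2$ with it. Hence
$$
\hat J_c=W\Big(2-\tfrac23\,\mathbb E\big[\xi_0^2\,;\,|\xi_0|>t\big]\Big)\le W\big(2-\tfrac23t^2r\big). \tag{16}
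$$

For a fixed schedule, use recursion (3) with terminal weight $2$. Inequalities (4)–(7) remain valid for this weight. We have $0\le P_k^\sigma\le2$ and
$$
2-P_k^\sigma=\tfrac12\big(2-P_{k+1}^\sigma\big)+\sigma_k\frac{(P_{k+1}^\sigma)^2}{2(1+P_{k+1}^\sigma)}
\le\tfrac12\big(2-P_{k+1}^\sigma\big)+\tfrac23\sigma_k.
$$
Summing gives $\sum_k(2-P_k^\sigma)\le\frac43|\sigma|$. By (6) and (7), every time-triggered policy satisfies
$$
\hat J_c\ge W\big(2-\tfrac43J_r\big).
$$
Matching (16) therefore requires $J_r\ge t^2r/2=(1+o(1))\,r\ln(1/r)$.

## VII. Conclusion

For LQG control with sparse actuation under Assumption 1, the worst-case ratio of the optimal time-triggered regularized cost to the optimal event-based one is of order $n$. It is at most $n+\lceil\sqrt{2n}\rceil+3$, and at least $n/2$ for even $n$. The same bounds describe long-horizon rollout with a stabilizing base policy. At equal quadratic cost and fixed order, events save at most a polylogarithmic factor in the inverse actuation rate.

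Three questions remain open. The leading constant of the worst-case ratio lies between $1/2$ and $1$. The correct power of the logarithm in Theorem 5 lies between one and two. Finally, our construction starts from a given event-based policy, and it would be useful to compute a short cyclic schedule with comparable guarantees directly from the plant data.

## Appendix

### A. Proof of Lemma 1

Approximate the law of $\sigma$ by one with rational probabilities, changing $\mathbb EF(\sigma)$ and $\mathbb E|\sigma|$ by at most $N\varepsilon$. Choose a periodic sequence of schedules $\sigma^0,\sigma^1,\dots$ with these frequencies. In the $i$th block of $N$ steps, allow actuation at the times specified by $\sigma^i$ and at the first $n$ times of the block. This gives the stated rate.

Define the input by superposition. The response to $\hat x_0$ is steered to zero during the first $n$ steps. For each block $i$, introduce a component that starts from zero, receives the innovations of that block, and is controlled by the gains $K_k^{\sigma^i}$. During the first $n$ steps of the next block, steer this component to zero with the input sequence that defines $S$. Its total expected cost is $F(\sigma^i)$, by the equality case of (5).

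The applied input is the sum of the component inputs. It is linear in $\hat x_0$ and the vectors $D\xi_k$, and hence, by (2), in the past estimates. The block components are centered, mutually independent, and independent of $\hat x_0$, so their expected costs add. This gives the cost bound.

At most two components are nonzero at any time, and only finitely many schedules occur. The second moments of the state are therefore bounded. ∎

### B. Proof of Theorem 4

Replacing the state by its estimate changes the lookahead objective only by a constant. Let $\zeta_i=\hat x_{ih}$, and let
$$
\bar c_i=\sum_{k=ih}^{(i+1)h-1}\big(c(\hat x_k,u_k)+\theta\delta_k\big)
$$
be the cost of window $i$. Write $\mathbb E_i$ for expectation conditional on the information at time $ih$.

*Upper bound.* Fix $\varepsilon\in(0,1)$. We build one candidate for the lookahead problem by superposition.

Control the response to $\zeta_i$ with the base controller for a fixed number of periods, and then steer it to zero in $n$ steps. Since the base controller is stabilizing, the number of periods can be chosen, independently of $h$ and $\zeta_i$, so that the quadratic cost is at most $\zeta_i^\top(\tilde P_p+\varepsilon Q)\zeta_i$.

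Control the response to the new innovations with a cyclic policy from Lemma 1 that has $\hat J\le\hat J^{\rm tt}+\varepsilon/2$. Such a policy exists by (6) and (7). Its expected terminal cost is bounded in $h$.

The candidate uses the union of the two schedules. The second response is conditionally centered, so the two quadratic costs add. Rollout does at least as well as this candidate. For all large $h$, therefore,
$$
\mathbb E_i\big[\bar c_i+\zeta_{i+1}^\top\tilde P_p\zeta_{i+1}\big]
\le\zeta_i^\top(\tilde P_p+\varepsilon Q)\zeta_i+h\big(\hat J^{\rm tt}+\varepsilon\big).
$$
Use $\zeta_i^\top Q\zeta_i\le\bar c_i$, take expectations, and sum over $i$. The terms involving $\tilde P_p$ telescope, and we obtain
$$
(1-\varepsilon)\,\hat J(\mu^{{\rm ro},h})\le\hat J^{\rm tt}+\varepsilon.
$$

*Lower bound.* Conditionally on the information at time $ih$, the schedule of window $i$ is deterministic. Among the last $\lfloor\sqrt h\rfloor$ times of the window there is one, $ih+N$, with
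$$
\mathbb E_i\big[\hat x_{ih+N}^\top Q\hat x_{ih+N}\big]\le\mathbb E_i\bar c_i/\lfloor\sqrt h\rfloor.
$$
Choose $c_S$ with $S\preceq c_SQ$, and let $\sigma$ consist of the first $N$ entries of the window's schedule. For large $h$, the conditional form of (7) and Lemma 1 give
$$
\Big(1+\frac{c_S}{\lfloor\sqrt h\rfloor}\Big)\mathbb E_i\bar c_i\ge F(\sigma)+\theta|\sigma|\ge N\hat J^{\rm tt}-n\theta.
$$
Since $N\ge h-\sqrt h$, it follows that $\liminf_h\hat J(\mu^{{\rm ro},h})\ge\hat J^{\rm tt}$.

This proves the convergence. The remaining statements follow from Theorems 2 and 3; for the plants of Theorem 3 one may take $p=1$. ∎
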